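# Isotonic Regression Against General Adversaries: Minimax Rates for Convex Noise Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrotriya and Neykov showed that a monotone signal bounded away from zero can be estimated at the classical rate $n^{-2/3}$ after an adversary changes the signs of its Gaussian responses. We study general adversaries. Ours sees the whole sample and may alter it in any way whose total cost, under a known lower semicontinuous cost function, stays within a known budget. For monotone signals in $[0,1]$ and every compact convex noise model, such as binary responses or laws with a bounded moment of order $p>1$, we determine the minimax squared risk up to universal constants. The formula holds for every cost, budget and sample size, and involves only one observation. A three-step estimator attains it, in near-linear time once its score functions are given. If every change is either free or forbidden, one run of PAVA on transformed data suffices. A similar formula holds, up to logarithms and for worst-case designs, for convex function classes containing the constants. The Gaussian location model is not convex. For it, with known variance and free-or-forbidden changes, we characterize the adversaries that permit the rate $n^{-r}$, for each $r\in[1/2,2/3]$.

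## 1 Introduction

In classical isotonic regression one observes $Y_i=\mu_i+\varepsilon_i$, where $\mu_1\le\dots\le\mu_n$ and the errors are independent. For a bounded signal and Gaussian errors, the minimax squared risk has order $n^{-2/3}$. It is attained by least squares, which the pool adjacent violators algorithm (PAVA) computes.

Shrotriya and Neykov (2022) introduced *adversarial sign-corrupted isotonic* (ASCI) regression, in which an adversary inspects the responses and changes any of their signs. Their estimator takes absolute values, runs PAVA and corrects the result. It keeps the rate $n^{-2/3}$ when the signal exceeds a known $\eta>0$. They proposed this model as a first case in the study of isotonic regression under adversaries. We take up the general problem.

### 1.1 Adversarially corrupted isotonic (ACI) regression

Clean responses lie in a Polish space $\mathcal Y$. Reported values lie in a compact metric space $\mathcal R$, which is $[-\infty,\infty]$ for real data.

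**Definition 1 (Noise model).** A *model* is a set $\mathcal C$ of pairs $(a,P)$, where $a\in[0,1]$ is a *level* and $P$ is a law on $\mathcal Y$. We require that every level occurs and that $\mathcal C$ is compact under weak convergence. The model is *convex* if it contains $(\theta a+(1-\theta)a',\,\theta P+(1-\theta)P')$ for all $(a,P),(a',P')\in\mathcal C$ and $\theta\in[0,1]$.

**Definition 2 (ACI regression).** Fix a model $\mathcal C$, a budget $B\in(0,\infty)$, and a lower semicontinuous cost $c:\mathcal Y\times\mathcal R\to[0,\infty]$ with $\min_r c(y,r)=0$ for every $y$. The clean responses are independent, with
$$Y_i\sim P_i,\qquad(\mu_i,P_i)\in\mathcal C,\qquad 0\le\mu_1\le\dots\le\mu_n\le1.$$
An adversary who knows all the $\mu_i,P_i,Y_i$ chooses reports $R_1,\dots,R_n$, possibly at random, subject to
$$\sum_{i=1}^n c(Y_i,R_i)\le B.$$
The statistician knows $\mathcal C,c,B$ and sees only the reports. The minimax risk is
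$$\mathfrak M_n=\inf_{\hat\mu}\ \sup\ \frac1n\mathbb E\|\hat\mu-\mu\|^2,$$
where the supremum is over signals, laws and adversaries. The adversary is *unbudgeted* if $c$ takes only the values $0$ and $\infty$.

### 1.2 Special cases of ACI regression

**Example 1 (Convex models).** Let the level be the mean of $Y$. The Bernoulli laws form a convex model. So do the laws with $\mathbb E|Y|^p\le1$, for $p>1$, and those with $\mathbb Ee^{Y^2/K^2}\le2$, for $K\ge2$. The error law is then unknown and may vary with $i$. The family $N(a,\sigma^2)$ is not convex, and Section 5.3 treats it separately.

**Example 2 (Adversaries).** Sign corruption has cost $0$ if $|r|=|y|$ and $\infty$ otherwise. Other closed relations describe bounded perturbation, censoring or changes of units. The cost $1\{r\ne y\}$ gives replacement contamination, and $|r-y|^\alpha$ gives a transport adversary.

### 1.3 Motivation and focus

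> **Core question.** Given the rules that an adversary must obey, how well can a monotone signal be estimated, and by what procedure?

There are three obstacles.

**Challenge I (No invariant statistic).** Absolute values remove sign changes and restore independence. A general adversary need not leave any nonconstant statistic unchanged.

**Challenge II (Uneven spending).** The adversary can concentrate its budget wherever the realized noise helps it most.

**Challenge III (Many scales).** Small and large errors may call for different statistics. Bounding each scale separately counts the budget once per scale and loses a factor of $\log n$.

### 1.4 Prior and related work

**Isotonic regression.** Zhang (2002) and Bellec and Tsybakov (2015) give upper and lower bounds without corruption. Álvarez and Yohai (2012) study isotonic M-estimators. Baraud and Maillard (2026) and Baraud (2026) prove $\ell_1$ risk bounds for heavy-tailed, heteroscedastic errors.

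**Robust minimax theory.** General rate characterizations are known for particular adversaries. Chen, Gao and Ren (2016) treat Huber contamination. Peng and Neykov (2026) treat constrained Gaussian means under replacement. Li and Neykov (2026) treat random-design regression over star-shaped classes under replacement, with finite noise variance. We take the description of an adversary by a cost function from Blanc and Valiant (2024), who build on Blanc et al. (2022). Their results compare adaptive and oblivious adversaries, and do not identify estimation rates.

**Moduli of continuity.** Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) show that two-point bounds determine the risk for one linear functional in a convex model. Our Lemma A.1 adapts the saddle-point argument of Juditsky and Nemirovski by placing the cost in the exponent, as in entropy-transport duality (Liero, Mielke and Savaré, 2018). We also use the median-of-means principle, a merging rule in the spirit of Lepski (1991), and selection by pairwise tests (Birgé, 1983; Baraud, Birgé and Sart, 2017).

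### 1.5 Main contributions

- **The minimax risk for every cost and budget.** In convex models $\mathfrak M_n\asymp\Psi_n/n$ with universal constants, where $\Psi_n$ is defined in (1). See Theorems 2 and 4.
- **Optimality of transformed PAVA.** In convex models, pre-processing, PAVA and clipping attain this risk against every unbudgeted adversary (Theorem 3).
- **Extensions.** We treat convex function classes containing the constants, up to logarithms and for worst-case designs (Theorem 7). For Gaussian noise of known variance and unbudgeted adversaries, we give a necessary and sufficient condition for each rate between $n^{-2/3}$ and $n^{-1/2}$ (Theorem 8).

### 1.6 Organization of the paper

Section 2 constructs the estimator. Sections 3 and 4 state the upper and lower bounds. Section 5 gives examples and extensions, and Section 6 concludes. The proofs are in the Appendix.

### 1.7 Notation

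The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise. We write $[n]=\{1,\dots,n\}$, $Qf=\int f\,dQ$, and $x/0=\infty$ for $x>0$. For finite measures, $\rho(Q,Q')=\int\sqrt{dQ\,dQ'}$. For probability laws, $h^2=1-\rho$ is the squared Hellinger distance. We abbreviate $c_i=c(Y_i,R_i)$ and $\delta_j=2^{-j}$.

## 2 SCOREFIT: A three-step estimation procedure for $\mu$

In Sections 2–4 the model is convex. A *plan* is a pair $(a,\pi)$, where $\pi$ is a joint law of $(Y,R)$ whose first marginal $P$ satisfies $(a,P)\in\mathcal C$. Its *cost* is $\pi c$, and its *output* is the law of $R$.

**Definition 3 (Attack).** A triple $(\delta,t,\epsilon)\in(0,1]\times[0,\infty)^2$ is an *attack* if there are two plans whose levels differ by $\delta$, whose outputs satisfy $h^2\le t$, and whose costs are at most $\epsilon$. Define
$$\boxed{\ \Psi_n=\sup_{\text{attacks }(\delta,t,\epsilon)}\ \delta^2\min\Big\{n,\ \frac1{\delta t},\ \frac B\epsilon\Big\}.\ }\tag{1}$$

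The minimum counts the observations on which an attack can be used. It goes undetected on about $1/t$ observations, and a monotone signal has room for $1/\delta$ separate uses. The budget pays for $B/\epsilon$ observations. Since $(1,1,0)$ is always an attack, $1\le\Psi_n\le n$.

Whenever a triple is not an attack, there is a statistic that estimates the level.

**Proposition 1 (Scores).** *Let $\delta\in(0,1]$ and $t,\epsilon>0$, and suppose $(\delta,t,\epsilon)$ is not an attack. Then there are a continuous $\psi:\mathcal R\to\mathbb R$ and bounded Borel functions $u_a^\pm$ such that, for all $(a,P)\in\mathcal C$ and all $y,r$,*
$$\pm(\psi(r)-a)\le\delta\Big(1+\frac{u_a^\pm(y)}t+\frac{c(y,r)}\epsilon\Big),\qquad Pe^{u_a^\pm}\le1.\tag{2}$$

Put $L=2\Psi_n$. If $L>n$, the zero vector has squared error at most $L$ and we return it. Otherwise let $J$ be the largest integer with $n\delta_J^2\ge L$. For $0\le j\le J$ the triple $(\delta_j,\ \delta_j/L,\ B\delta_j^2/L)$ is not an attack, because its value in (1) would be $L$. Let $\psi_j$ be its score.

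> **SCOREFIT**
>
> **Step I (Scoring and blocking).** At each scale $j=0,\dots,J$, cut $[n]$ into consecutive blocks of length $N_j=2^j\lceil7L\rceil$. The last block may be shorter. Let $Z_b$ be the average of $\psi_j(R_i)$ over block $b$.
>
> **Step II (Median PAVA).** At each scale, for $i$ in block $b$, set
> $$x_i^{(j)}=\min_{v\ge b}\ \max_{u\le b}\ \operatorname{med}(Z_u,\dots,Z_v),$$
> using lower medians.
>
> **Step III (Merging).** Start from $z^{(-1)}=0$. Let $z_i^{(j)}$ be the point nearest to $x_i^{(j)}$ among those within $30\delta_j$ of $z_i^{(j-1)}$. Return $\hat\mu=z^{(J)}$.

Step II is $\ell_1$ isotonic regression (Robertson, Wright and Dykstra, 1988; Stout, 2008). Given $L$ and the scores, which do not depend on the data, the procedure takes $O(n\log n)$ operations and score evaluations. Projecting the output onto the monotone vectors in $[0,1]^n$ can only reduce its error.

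### 2.1 Intuition for the three steps

**Step I.** Inequality (2) bounds the error of a score by a function of the clean response plus a multiple of the cost. The clean terms are independent whatever the adversary does. This answers Challenge I.

**Step II.** Medians limit the effect of a block, however much is spent on it. This answers Challenge II.

**Step III.** A finer scale can move the estimate only slightly. Spoiling a block at scale $j$ costs about $B\delta_j$ and causes squared error about $L\delta_j$. The same spending may spoil one block at every finer scale, but these errors form a geometric series. This answers Challenge III.

## 3 Analysis of SCOREFIT: Upper bounds

**Theorem 2.** *For every convex model, cost, budget and $n$, SCOREFIT satisfies*
$$\mathbb E\|\hat\mu-\mu\|^2\lesssim\Psi_n,$$
*uniformly over the signals, laws and adversaries of Definition 2.*

Without a budget one scale is enough. The estimator then has the same form as the one proposed for ASCI regression.

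**Theorem 3 (Transformed PAVA).** *Suppose the model is convex and the adversary is unbudgeted. Put $\psi=\psi_J$, or $\psi=0$ if $L>n$. Let $\hat\mu$ be the least squares isotonic fit to $\psi(R_1),\dots,\psi(R_n)$, clipped to $[0,1]$. Then $\mathbb E\|\hat\mu-\mu\|^2\lesssim\Psi_n$.*

## 4 Lower bounds

**Theorem 4.** *For every convex model, cost, budget and $n$, we have $\mathfrak M_n\gtrsim\Psi_n/n$. Hence, with universal constants,*
$$\mathfrak M_n\ \asymp\ \sup_{\text{attacks }(\delta,t,\epsilon)}\ \delta^2\min\Big\{1,\ \frac1{n\delta t},\ \frac B{n\epsilon}\Big\}.$$

The adversary in the proof corrupts the responses independently, and uses the whole sample only to check its budget. Any further coordination therefore raises the minimax risk by at most a constant factor.

## 5 Examples and extensions

### 5.1 Explicit rates

**Corollary 5 (Heavy tails and transport costs).** *Let $1<p\le2$ and $\mathcal C=\{(a,P):\mathbb E_PY=a\in[0,1],\ \mathbb E_P|Y|^p\le1\}$. Let $c(y,r)=|y-r|^\alpha$ with $\alpha\ge0$, read as $1\{y\ne r\}$ when $\alpha=0$. Let $B=\beta n$ with $0<\beta\le1$. With constants depending only on $p$ and $\alpha$,*
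$$\mathfrak M_n\asymp n^{-\frac{2(p-1)}{2p-1}}+\beta^{\min(1,2\gamma)},\qquad\gamma=\begin{cases}(p-1)/(p-\alpha),&\alpha<1,\\ 1/\alpha,&\alpha\ge1.\end{cases}$$

The price of corruption is thus linear in $\beta$ exactly when $2-p\le\alpha\le2$.

**Corollary 6 (Sign corruption with sub-Gaussian errors).** *Let $\eta\ge0$, $K\ge2$ and $\mathcal C=\{(a,P):a\in[0,1],\ \mathbb E_PY=\eta+a,\ \mathbb E_Pe^{(Y-\eta)^2/K^2}\le2\}$. Under sign corruption, with constants depending only on $K$,*
$$\mathfrak M_n\asymp n^{-2/3}+(1+\eta)^{-2}e^{-2\eta^2/K^2}.$$

Shrotriya and Neykov asked about sub-Gaussian errors. If their law is otherwise unknown and $\eta$ is fixed, no estimator is uniformly consistent. The proof shows this already for constant signals with i.i.d. errors.

### 5.2 Other function classes

Let $\mathcal F$ be a class of $[0,1]$-valued functions. Its fat-shattering dimension $d(\delta)$ is the largest $d$ for which there are points $x_1,\dots,x_d$ and numbers $s_1,\dots,s_d$ with the following property. For each $\tau\in\{0,1\}^d$, some $f\in\mathcal F$ has $f(x_l)\ge s_l+\delta$ when $\tau_l=1$ and $f(x_l)\le s_l$ when $\tau_l=0$.

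In Definition 2, replace monotone signals by the values of some $f\in\mathcal F$ at $n$ known design points, with repetition allowed. Let $\mathfrak M_n(\mathcal F)$ be the supremum over designs of the minimax risk. Define $\Psi_n(\mathcal F)$ by (1), with $d(\delta)/t$ in place of $1/(\delta t)$.

**Theorem 7.** *Let the model be convex. Let $\mathcal F$ be convex and contain the constants in $[0,1]$. Suppose $d(\delta)<\infty$ for all $\delta>0$, and $d(\delta_*)\ge2$ for some $\delta_*>0$. Then, for every cost and budget,*
$$\delta_*^2\,\Psi_n(\mathcal F)\ \lesssim\ n\,\mathfrak M_n(\mathcal F)\ \lesssim\ \Psi_n(\mathcal F)\log^3(en).$$

### 5.3 Gaussian noise

Now let $Y_i\sim N(\mu_i,\sigma^2)$, and fix an unbudgeted cost that does not depend on $n$. An affine change of variables reduces any bounded signal range to $[0,1]$.

Without convexity an attack cannot always be moved to other levels, so its location matters. Let $h(a,b)$ be the infimum of the Hellinger distance between the outputs of zero-cost plans at levels $a$ and $b$. Put
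$$\mathcal N(\delta)=\sup\sum_l h(a_l,b_l)^{-2},$$
where the supremum is over families of intervals $[a_l,b_l]\subset[0,1]$ with disjoint interiors and lengths at least $\delta$.

**Theorem 8.** *Let $\sigma>0$ be known and $3\le q\le4$. Then*
$$\mathfrak M_n=O(n^{-2/q})\quad\Longleftrightarrow\quad\sup_{0<\delta\le1}\delta^q\,\mathcal N(\delta)<\infty.$$

The case $q=3$ identifies exactly the unbudgeted adversaries that leave the classical rate intact.

Theorem 8 also shows that Theorem 4 needs convexity. Under sign corruption, (A.1) below with $f(r)=r^2$ gives $h(a,b)\gtrsim_\sigma|a^2-b^2|$. Thus $\mathcal N(\delta)\lesssim_\sigma\sum_l(l\delta^2)^{-2}$ and $\mathfrak M_n=O(n^{-1/2})$. On the other hand, random signs and (A.2) give the attack $(\delta,\delta^4/\sigma^4,0)$ for small $\delta$. Hence $\Psi_n/n\gtrsim_\sigma n^{-2/5}$.

For unknown variance we have a sufficient condition.

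**Proposition 9.** *Let the common $\sigma$ be unknown in $[\sigma_0,\sigma_1]$, with $\sigma_0>0$. Suppose there is an $A$ such that, for every $N$, some estimator based on $N$ reports recovers a constant signal within $A/\sqrt N$ with probability at least $1-2^{-9}$, uniformly over the constant, $\sigma$ and the adversary. Then $\mathfrak M_n=O(n^{-2/3})$.*

In ASCI regression with a bounded signal above $\eta>0$, sample moments satisfy this hypothesis, because $2\mu^4=3(\mathbb ER^2)^2-\mathbb ER^4$. This recovers the rate of Shrotriya and Neykov.

## 6 Conclusion

In convex noise models, the attacks on a single observation determine the minimax risk of isotonic regression for every cost and budget. Several questions remain open. Our estimators use the cost and the budget, and we do not address adaptation to them. We make no claim about the time needed to compute the scores on general spaces, or to compute the estimators behind Theorems 7 and 8. For Gaussian noise, we have not characterized rates slower than $n^{-1/2}$ or the effect of a budget.

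# Appendix

## A Mathematical preliminaries

### A.1 Standard facts

The distance $h$ is a metric, does not increase under Markov kernels, and satisfies $\mathrm{TV}\le\sqrt2\,h$. Its square is jointly convex and subadditive over products. By Cauchy–Schwarz,
$$|Qf-Q'f|\le2h(Q,Q')\,(Qf^2+Q'f^2)^{1/2}.\tag{A.1}$$

Let $\xi$ have mean zero with $|\xi|\le w\le\sigma$, and let $\xi'$ be an independent copy. If $P$ is the mixture of $N(x+\xi,\sigma^2)$ over $\xi$, then
$$h^2(P,N(x,\sigma^2))\le\chi^2(P,N(x,\sigma^2))=\mathbb Ee^{\xi\xi'/\sigma^2}-1\le w^4/\sigma^4.\tag{A.2}$$
The last step uses $e^z\le1+z+z^2$ for $|z|\le1$.

By Jensen's inequality,
$$\mathbb Ee^{X_l}\le1\text{ for all }l\le k\quad\Longrightarrow\quad\mathbb E\max_{l\le k}X_l\le\log k.\tag{A.3}$$

An upper semicontinuous function on $\mathcal Y\times\mathcal R$ has a maximizer in $r$ that is a Borel function of $y$ (Bertsekas and Shreve, 1978, Proposition 7.33). In particular there is a Borel $r_0$ with $c(y,r_0(y))=0$, so every level has a zero-cost plan.

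Sion's (1958) theorem states that $\inf_z\sup_xF=\sup_x\inf_zF$ under the following conditions. The variable $x$ ranges over a compact convex set and $z$ over a convex set, in topological vector spaces. The real function $F$ is upper semicontinuous and quasi-concave in $x$, and lower semicontinuous and quasi-convex in $z$.

### A.2 Duality

Fix $\lambda>0$. For a plan $(a,\pi)$, let $\tilde\pi$ be the $R$-marginal of the measure $e^{-\lambda c}\pi$. The *thinned* plan keeps $R$ with probability $e^{-\lambda c(Y,R)}$ and otherwise reports $r_0(Y)$. It has the same level, and its output is at least $\tilde\pi$ as a measure. Since $ze^{-z}\le1-e^{-z}$, its cost is at most $(1-\tilde\pi(\mathcal R))/\lambda$.

**Lemma A.1.** *Let $\mathcal C,\mathcal C'$ be nonempty compact convex sets of pairs $(a,P)$, and let $s\ge0$ and $\kappa\in\mathbb R$. Suppose that*
$$\sup\,\{s(a'-a)+2\log\rho(\tilde\pi,\tilde\pi')\}<2\kappa,$$
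*where the supremum is over plans $(a,\pi)$ for $\mathcal C$ and $(a',\pi')$ for $\mathcal C'$. Then there is a continuous $\phi$ such that, for all $(a,P)\in\mathcal C$ and $(a',P')\in\mathcal C'$,*
$$\mathbb E_P\max_re^{\phi(r)-\lambda c(Y,r)}\le e^{\kappa+sa},\qquad\mathbb E_{P'}\max_re^{-\phi(r)-\lambda c(Y,r)}\le e^{\kappa-sa'}.$$

*Proof.* The two sets of plans are convex, closed and tight, hence compact. Consider
$$F=e^{s(a'-a)}\,\tilde\pi(e^\phi)\,\tilde\pi'(e^{-\phi}).$$
It is convex and continuous in $\phi\in C(\mathcal R)$. As a function of the pair of plans it is log-concave. It is also upper semicontinuous in that pair, because $e^{\pm\phi-\lambda c}$ is bounded and upper semicontinuous.

Fix two plans. Let $g,g'$ be the densities of $\tilde\pi,\tilde\pi'$ with respect to their sum. For $z>0$, the bounded function $\phi=\frac12\log\frac{g'+z}{g+z}$ makes both integrals in $F$ at most $\int\sqrt{(g+z)(g'+z)}$. Approximate $\phi$ by continuous functions using Lusin's theorem, and let $z\to0$. This gives $\inf_\phi F\le e^{s(a'-a)}\rho(\tilde\pi,\tilde\pi')^2$.

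By Sion's theorem, one continuous $\phi$ satisfies
$$\sup e^{-sa}\tilde\pi(e^\phi)\cdot\sup e^{sa'}\tilde\pi'(e^{-\phi})\le e^{2\kappa}.$$
Both factors are positive and finite, so adding a constant to $\phi$ makes them equal. Now take the plans that report a Borel maximizer of $\pm\phi(r)-\lambda c(Y,r)$. ∎

### A.3 Three deterministic lemmas

For a measure $\nu$ on $[n]$, let $H_j(\nu)$ be the number of scale-$j$ blocks $b$ with $\nu(b)\ge\delta_j$.

**Lemma A.2 (Counting).** $\sum_j\delta_jH_j(\nu)\le2\nu([n])$.

*Proof.* Each block lies in exactly one block of every later scale. Call a counted block minimal if it contains no counted block of an earlier scale. Minimal blocks are disjoint, and every counted block contains one. A minimal block $b$ of scale $j$, together with the later blocks containing it, contributes at most $\sum_{k\ge j}\delta_k=2\delta_j\le2\nu(b)$. ∎

**Lemma A.3 (Merging).** *Apply Step III to any vectors $x^{(0)},\dots,x^{(J)}$. For $\mu\in[0,1]^n$, let $S_j=\{i:|x_i^{(j)}-\mu_i|>10\delta_j\}$. Then*
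$$\|z^{(J)}-\mu\|^2\le100\,n\delta_J^2+6400\sum_j\delta_j^2|S_j|.$$

*Proof.* By induction, $z_i^{(j)}=x_i^{(j)}$ as long as $i\notin S_0\cup\dots\cup S_j$. If $i$ lies in no $S_j$, its final error is at most $10\delta_J$. Otherwise let $j$ be the first scale with $i\in S_j$. Then $|z_i^{(j-1)}-\mu_i|\le20\delta_j$, and the remaining moves total at most $60\delta_j$. ∎

**Lemma A.4 (Selection).** *Let $T(g,g')=-T(g',g)$. Suppose $T(g^*,g)\le W-G(g)$ for all $g$, where $G\ge0$. If $\hat g$ minimizes $g\mapsto\max_{g'}T(g,g')$, then $G(\hat g)\le2W$.*

*Proof.* We have $G(\hat g)-W\le T(\hat g,g^*)\le\max_{g'}T(g^*,g')\le W$. ∎

## B Proofs of Section 2

**Proof of Proposition 1.** Mix both plans of an attack with one common zero-cost plan. By convexity of $\mathcal C$ and of $h^2$, an attack multiplied by any $\theta\in(0,1]$ is again an attack. Every attack $(\delta',t',\epsilon')$ therefore satisfies
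$$\delta'<\delta\max\{1,\ t'/t,\ \epsilon'/\epsilon\}.\tag{B.1}$$
Otherwise, multiplying it by $\delta/\delta'$ would show that $(\delta,t,\epsilon)$ is an attack.

Put $\lambda=t/\epsilon$ and $s=t/\delta$. Take any two plans and write $\rho=\rho(\tilde\pi,\tilde\pi')$. The outputs of their thinned versions satisfy $h^2\le1-\rho$. Their costs are at most $2(1-\rho)/\lambda$, because $\rho\le(1+\tilde\pi(\mathcal R))/2$ and likewise for $\tilde\pi'$. By (B.1), or trivially if $a'\le a$,
$$s(a'-a)\le t+2(1-\rho).$$
Hence $s(a'-a)+2\log\rho\le t$.

Apply Lemma A.1 with $\mathcal C'=\mathcal C$ and $\kappa=t$. Set $\psi=\phi/s$ and
$$u_a^\pm(y)=\max_r\{\pm(\phi(r)-sa)-\lambda c(y,r)\}-t.$$
These functions are bounded and satisfy $Pe^{u_a^\pm}\le1$. Also $\pm s(\psi(r)-a)\le t+u_a^\pm(y)+\lambda c(y,r)$, which is (2). ∎

## C Proofs of Section 3

We may assume $L\le n$, so that $n\delta_J^2<4L$. At scale $j$, inequality (2) reads
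$$\pm(\psi_j(R_i)-\mu_i)\le\delta_j+LU_i^\pm+\frac{Lc_i}{B\delta_j}.\tag{C.1}$$
The pairs $(U_i^+,U_i^-)$ depend on $j$, are independent over $i$, and satisfy $\mathbb Ee^{U_i^\pm}\le1$.

Let $\nu$ give mass $\mu_{i+1}-\mu_i$ to each $i<n$, and additional unit masses to $1$ and $n$. Then $2\le\nu([n])\le3$.

### C.1 Proof of Theorem 2

Fix a scale $j$. Write $\bar\mu_b$ for the average signal on block $b$, and $x_b$ for the value from Step II. Call $b$ *heavy* if $\nu(b)\ge\delta_j$ or $\sum_{i\in b}c_i\ge B\delta_j$. A block that is not heavy has full length, and the signal varies on it by less than $\delta_j$.

Call $b$ *unlucky* if $\sum_{i\in b}U_i^+>7$ or $\sum_{i\in b}U_i^->7$. Markov's inequality bounds the probability of this by $2e^{-7}$. Since $L/N_j\le\delta_j/7$, averaging (C.1) gives the following property.

> **(★)** The blocks of one scale are unlucky independently, each with probability at most $2^{-8}$. A block that is neither heavy nor unlucky has $|Z_b-\bar\mu_b|\le3\delta_j$.

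*Blocks near heavy blocks.* Call a block *exposed* if it belongs to a run of consecutive blocks of which at least a quarter are heavy. In particular, heavy blocks are exposed. A minimal family of such runs covering all exposed blocks covers each block at most twice. The number $E_j$ of exposed blocks is therefore at most eight times the number of heavy blocks. Apply Lemma A.2 to $\nu$ and to the measure with masses $c_i/B$. Almost surely,
$$\sum_j\delta_jE_j\le16(\nu([n])+1).\tag{C.2}$$

*The remaining blocks.* Let $v(b)$ be the last block with $\bar\mu_{v(b)}\le\bar\mu_b+\delta_j$, and put $k(b)=v(b)-b$. Suppose $x_b>\bar\mu_b+4\delta_j$. Then for some $u\le b$, at least half of $Z_u,\dots,Z_{v(b)}$ exceed $\bar\mu_{v(b)}+3\delta_j$. By monotonicity and (★), the corresponding blocks are heavy or unlucky. If $b$ is not exposed, at least a quarter of this run must be unlucky. A union bound over the length $\ell$ of the run and over its subsets gives
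$$\mathbb P(b\text{ is not exposed and }x_b>\bar\mu_b+4\delta_j)\le\sum_{\ell>k(b)}2^\ell\,2^{-8\ell/4}=2^{-k(b)}.$$

If $k(b)=k$, then either $v(b)$ is the last block or the blocks $b,\dots,b+k+1$ have total $\nu$-mass above $\delta_j$. In both cases, one of at most $k+2$ consecutive blocks starting at $b$ is counted by $H_j((k+2)\nu)$. So at most $(k+2)H_j((k+2)\nu)$ blocks have $k(b)=k$. By Lemma A.2,
$$\sum_j\delta_j\sum_b2^{-k(b)}\le2\nu([n])\sum_{k\ge0}2^{-k}(k+2)^2\lesssim\nu([n]).\tag{C.3}$$

For downward errors, fix the first block $u$ with $\bar\mu_u\ge\bar\mu_b-\delta_j$ and use $x_b\ge\min_{v\ge b}\operatorname{med}(Z_u,\dots,Z_v)$. The same argument applies with the order reversed.

*Conclusion.* A block that is not exposed and has $|x_b-\bar\mu_b|\le4\delta_j$ does not meet $S_j$. Since $\delta_j^2N_j=\delta_jN_0$, the bounds (C.2), (C.3) and Lemma A.3 give
$$\mathbb E\|\hat\mu-\mu\|^2\lesssim n\delta_J^2+N_0\,\nu([n]).\tag{C.4}$$
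Both terms are $\lesssim L$. ∎

### C.2 Proof of Theorem 3

Here $c_i=0$, and we use (C.1) only at scale $J$. The unclipped fit is
$$\tilde\mu_i=\min_{v\ge i}\ \max_{u\le i}\ \frac1{v-u+1}\sum_{l=u}^v\psi_J(R_l).$$
Put $M_v=\max_{u\le v}\big(\sum_{l=u}^vU_l^+\big)_+$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(M_v>z)\le e^{-z}$.

Say that scale $j\le J$ *suits* $i$ if the scale-$j$ block containing $i$ has a successor, and both blocks have $\nu$-mass below $\delta_j$. This condition is deterministic. In that case let $v$ be the last index of the successor. Then $\mu_v\le\mu_i+2\delta_j$ and $v-i+1\ge N_j$, so
$$\tilde\mu_i-\mu_i\le2\delta_j+\delta_J+LM_v/N_j\le\delta_j(3+M_v).$$

If every scale suits $i$, then $\mathbb E(\hat\mu_i-\mu_i)_+^2\lesssim\delta_J^2$. Otherwise let $j$ be the first scale that does not. Then $\mathbb E(\hat\mu_i-\mu_i)_+^2\lesssim\delta_j^2$, by the bound at scale $j-1$, or by clipping if $j=0$. At most $2N_jH_j(\nu)$ indices are not suited by scale $j$. By Lemma A.2,
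$$\sum_i\mathbb E(\hat\mu_i-\mu_i)_+^2\lesssim n\delta_J^2+N_0\sum_j\delta_jH_j(\nu)\lesssim L.$$
The negative parts are bounded in the same way, using the preceding block. ∎

## D Proofs of Section 4

We use Assouad's method (Tsybakov, 2009, Section 2.7). Put $\theta=1/16$.

**Lemma D.1.** *In a convex model, let $(\delta,t,\epsilon)$ be an attack with plans $(a,\pi^0)$ and $(a+\delta,\pi^1)$. Let $k,m\ge1$ be integers with $m\le\min\{n,k/t,B/\epsilon\}$, and let $s_1,\dots,s_k\in[0,1]$. Split $[m]$ into $k$ consecutive groups, possibly empty, of sizes at most $\lceil m/k\rceil$. For $\tau\in\{0,1\}^k$, let $\mu^\tau$ equal*
$$\theta(a+\tau_l\delta)+(1-\theta)s_l$$
*on group $l$, and a fixed level at all indices above $m$. Then every estimator has $\mathbb E\|\hat\mu-\mu^\tau\|^2\gtrsim m\delta^2$ for some $\tau$ and some admissible laws and adversary.*

*Proof.* Since $h^2\le1$, we may assume $t\le1$. Draw $\tau$ uniformly. Given $\tau$, draw the pairs $(Y_i,R_i)$ independently. On group $l$, use the mixture of $\pi^{\tau_l}$, with weight $\theta$, and a fixed zero-cost plan of level $s_l$. Above $m$, use a fixed zero-cost plan.

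Changing $\tau_l$ changes the law of the reports by $h^2\le\lceil m/k\rceil\theta t\le1/8$. The total variation distance is then at most $1/2$, so every guess of $\tau_l$ is wrong with probability at least $1/4$.

The expected total cost is at most $m\theta\epsilon\le B/16$. If the realized cost exceeds $B$, the adversary instead reports $r_0(Y_i)$ for all $i$. This happens with probability at most $1/16$. The adversary is now admissible, and every guess is still wrong with probability at least $3/16$.

Guess $\tau_l$ by rounding the average of $\hat\mu$ on group $l$ to the nearer possible value. A wrong guess implies an average squared error of at least $(\theta\delta/2)^2$ on that group. Sum over the groups. ∎

**Proof of Theorem 4.** Given an attack, take $k=\lfloor1/\delta\rfloor$, $s_l=(l-1)\delta$ and $m=\lfloor\min\{n,k/t,B/\epsilon\}\rfloor$. Use level $1$ above $m$. All the signals $\mu^\tau$ are monotone because $\theta\le1/2$.

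If $m\ge1$, then $m\delta^2$ is at least a quarter of the attack's value in (1), and Lemma D.1 applies. If $m=0$, that value is below $2$, and we apply the lemma to the attack $(1,1,0)$ instead. Thus $n\mathfrak M_n\gtrsim\Psi_n$. Theorem 2 gives the reverse bound. ∎

## E Proofs of Section 5

### E.1 Proof of Corollary 5

The model is compact by tightness and uniform integrability. Constants may depend on $p$ and $\alpha$.

Consider an attack, and let $f$ clip to $[-M,M]$. For either plan, $|\mathbb Ef(Y)-\mathbb EY|\le M^{1-p}$ and $\mathbb E|f(R)-f(Y)|\le e_M$. Here $e_M=\epsilon^{1/\alpha}$ if $\alpha\ge1$, and $e_M=(2M)^{1-\alpha}\epsilon$ otherwise. Also $\mathbb Ef(R)^2\le2M^{2-p}+4Me_M$. By (A.1) and the AM–GM inequality,
$$\delta\lesssim M^{1-p}+e_M+tM.$$
Take $M$ to be a large multiple of $\delta^{-1/(p-1)}$. It follows that $t\gtrsim\delta^{p/(p-1)}$ or $\epsilon\gtrsim\delta^{1/\gamma}$.

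Conversely, compare the point mass at $0$ with the law that has mass $\delta^{p/(p-1)}$ at $\delta^{-1/(p-1)}$ and its remaining mass at $0$. Without corruption this gives the attack $(\delta,\delta^{p/(p-1)},0)$. If $\alpha<1$, moving the outer atom to $0$ gives the attack $(\delta,0,\delta^{1/\gamma})$. If $\alpha\ge1$, moving a point mass from $\delta$ to $0$ gives the same triple. Therefore
$$\Psi_n/n\asymp\sup_{\delta\le1}\delta^2\min\{1,\ n^{-1}\delta^{-\frac{2p-1}{p-1}}\}+\sup_{\delta\le1}\delta^2\min\{1,\ \beta\delta^{-1/\gamma}\}.$$
These suprema are the two stated terms. ∎

### E.2 Proof of Corollary 6

Constants may depend on $K$. Put $\omega=(1+\eta)^{-1}e^{-\eta^2/K^2}$. For $x\ge0$,
$$e^{(x+\eta)^2/K^2}\ge e^{\eta^2/K^2}\cdot2x(K+\eta)/K^2.$$
So the negative part of $Y$ satisfies $\mathbb EY_-\lesssim\omega$ throughout the model.

A zero-cost plan has level $\mathbb E(|R|-\eta)-2\mathbb EY_-$, and $\big||R|-\eta\big|\le|Y-\eta|$. By (A.1), every attack has $\delta\lesssim\sqrt t+\omega$. Hence $\Psi_n\lesssim n^{1/3}+n\omega^2$.

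Laws on $\{\eta,\eta+1\}$ with levels near $1/2$ give attacks with $t\lesssim\delta^2$ and $\epsilon=0$. Thus $\Psi_n\gtrsim n^{1/3}$.

Finally, put mass $\kappa e^{-\eta^2/K^2}$ at one of the two points $\pm1/(1+\eta)$, and the remaining mass at $\eta+1/2$. For a small $\kappa$ depending only on $K$, both laws belong to the model. They give $|Y|$ the same law, and their means differ by $2\kappa\omega$. So $(2\kappa\omega,0,0)$ is an attack and $\Psi_n\gtrsim n\omega^2$. ∎

### E.3 Proof of Theorem 7

*Lower bound.* If an attack has $\delta>\delta_*$, then $(\delta_*,t,\epsilon)$ is also an attack, with at least $\delta_*^2$ times the value. So assume $\delta\le\delta_*$ and put $d=d(\delta)\ge2$.

Take shattered points $x_1,\dots,x_d$. The convex hull of the $2^d$ shattering vectors contains $\prod_l[s_l,s_l+\delta]$, since its support function is at least that of the box. Put $k=d-1$. For each $\tau\in\{0,1\}^k$, some $f_\tau\in\mathcal F$ therefore has
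$$f_\tau(x_l)=s_l+\tau_l\,\theta\delta/(1-\theta)\quad(l\le k),\qquad f_\tau(x_d)=s_d.$$
Let $m=\lfloor\min\{n,k/t,B/\epsilon\}\rfloor$. Place group $l$ at $x_l$ and the remaining design points at $x_d$. The functions $\theta a+(1-\theta)f_\tau$ lie in $\mathcal F$ and produce the signals of Lemma D.1. If $m\ge1$, the lemma gives a constant fraction of the attack's value. If $m=0$, that value is below $2\delta_*^2$, and we use the attack $(\delta_*,1,0)$ instead.

*Upper bound.* Fix a design. Put $L=2\Psi_n(\mathcal F)\ge2$, assume $L\le n$ as before, and define $J$ as in Section 2. Fix $j\le J$ and write $\delta=\delta_j$, $d=d(\delta)\ge1$ and $M=L/\delta^2$. The triple $(\delta,d/M,B/M)$ is not an attack. Its score satisfies
$$\pm(\psi(R_i)-\mu_i)\le\delta\,(1+MU_i^\pm/d+Mc_i/B),$$
with $U_i^\pm$ as in Appendix C.

By Alon et al. (1997, Lemma 3.5), the restriction of $\mathcal F$ to the design has a $2\delta$-net $\mathcal G$ in the maximum norm with $\log|\mathcal G|\lesssim d\log^2(en/\delta)$. For $g,g'\in\mathcal G$, put $A(g,g')=\{i:|g_i-g_i'|>8\delta\}$ and
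$$T(g,g')=\sum_{i\in A(g,g')}\operatorname{sgn}(g_i'-g_i)\Big(\psi(R_i)-\frac{g_i+g_i'}2\Big).$$
Baraud and Maillard (2026) use a related sum of signed residuals.

Let $g^*\in\mathcal G$ be within $2\delta$ of $\mu$. Let $\Xi$ be the maximum over $g\in\mathcal G$ of $\sum_{i\in A(g^*,g)}U_i^\pm$, where the sign is that of $g_i-g_i^*$. Then
$$T(g^*,g)\le\delta M(1+\Xi/d)-\delta|A(g^*,g)|,$$
and $\mathbb E\Xi\le\log|\mathcal G|$ by (A.3).

Let $x^{(j)}$ be the element selected in Lemma A.4. Since $\delta\ge n^{-1/2}$, we obtain $\mathbb E|A(g^*,x^{(j)})|\lesssim M\log^2(en)$. Outside this set the error of $x^{(j)}$ is at most $10\delta$. Thus $\delta_j^2\,\mathbb E|S_j|\lesssim L\log^2(en)$. There are $O(\log(en))$ scales, and Lemma A.3 completes the proof. ∎

### E.4 Proof of Theorem 8

*Necessity.* Suppose a family in the definition of $\mathcal N(\delta)$ has $\sum_lh(a_l,b_l)^{-2}\ge16(n+1/\delta)$. It has at most $1/\delta$ members. So there are nonnegative integers $m_l\le h(a_l,b_l)^{-2}/16$ with sum $n$. Choose zero-cost plans at $a_l$ and $b_l$ whose outputs satisfy $m_lh^2\le1/8$.

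Order the intervals from left to right, and give the $l$th group of $m_l$ indices either level $a_l$ or level $b_l$. All these signals are monotone. The argument of Lemma D.1, with no budget to check, gives $\mathfrak M_n\ge\delta^2/16$.

If $\mathfrak M_n\le An^{-2/q}$ for all $n$, this is impossible for $n=\lceil(17A/\delta^2)^{q/2}\rceil$. Hence $\mathcal N(\delta)\le16(n+1/\delta)=O(\delta^{-q})$.

*Sufficiency.* Suppose $\mathcal N(\delta)\le A\delta^{-q}$. Constants may now depend on $A$ and $\sigma$. Since $q\le4$, we have $h(a,b)\ge A^{-1/2}(a-b)^2$. Fix a positive integer $D\ge1/\sigma$ with $D^2\ge4\sqrt A/\sigma^2$, and a dyadic number $w_0\in(n^{-1/q}/2,\ n^{-1/q}]$.

**Cells.** For each dyadic $w\in[w_0,1]$, partition $[0,1]$ into numbered dyadic intervals of length $w$. They are half-open, except that the last is closed. A *cell* is an ordered pair $(I,I')$ of intervals of the same length whose positions differ by more than $D$, while the positions of their parents differ by at most $D$.

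Each pair $(x,y)$ lies in at most one cell. In a cell of width $w$ we have $Dw\le|x-y|\le(2D+2)w$. Outside all cells, $|x-y|\le(D+1)w_0$.

For a cell, let $h_*$ be the infimum of $h(x,y)$ over its closure, and put $N=\lceil5h_*^{-2}\rceil$. Then $h_*\ge4w^2/\sigma^2$ and $w\le\sigma$. Choose $(x,y)$ in the closure of each cell with $h(x,y)\le2h_*$. At a fixed width, the intervals with these endpoints split into $O(D^2)$ families with disjoint interiors. Writing $n_I=|\{i:\mu_i\in I\}|$, we get
$$\sum_{\text{cells of width }w}N\lesssim w^{-q},\qquad\sum_{\text{cells of width }w}n_I\lesssim n.\tag{E.1}$$

**One test per cell.** Consider all mixtures of $N(x,\sigma^2)$ over $x\in\bar I$, each paired with its mean. They form a compact convex set, and so do the mixtures over $\bar I'$.

Take a zero-cost plan for such a mixture, and apply its kernel from $Y$ to $R$ to the Gaussian law with the same mean and variance $\sigma^2$. This is again a zero-cost plan, because the two clean laws have the same null sets. By (A.2), the output moves by at most $w^2/\sigma^2$ in $h$. The triangle inequality shows that outputs of zero-cost plans from the two sets are at distance at least $h_*-2w^2/\sigma^2\ge h_*/2$.

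Thinning turns every plan into a zero-cost plan, so $2\log\rho(\tilde\pi,\tilde\pi')\le-h_*^2/2<-2/N$. Lemma A.1, with $s=0$ and $\kappa=-1/N$, gives a function $\phi_{I,I'}$. We may take $\phi_{I',I}=-\phi_{I,I'}$. For the indices with $\mu_i\in I$,
$$\phi_{I,I'}(R_i)\le U_i-1/N,$$
where the $U_i$ depend on the cell, are independent over $i$, and satisfy $\mathbb Ee^{U_i}\le1$.

**The estimator.** For monotone $g,g'\in[0,1]^n$, the indices with $(g_i,g_i')\in I\times I'$ form an interval. Let $V_{I,I'}(g,g')$ be the union of the grid blocks $\{(k-1)N+1,\dots,kN\}$ contained in it. This discards fewer than $2N$ indices. Define
$$T(g,g')=\sum_{\text{cells}}w^2N\sum_{i\in V_{I,I'}(g,g')}\phi_{I,I'}(R_i),\qquad G(g)=\sum_{\text{cells}}w^2|V_{I,I'}(\mu,g)|.$$
The statistic $T$ is antisymmetric. It depends only on which intervals of length $w_0$ contain the coordinates of $g$ and $g'$. So $\max_{g'}T(g,g')$ has a measurable minimizer $\hat\mu$.

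We have $T(\mu,g)\le W-G(g)$, where
$$W=\sum_{\text{cells}}w^2N\max_V\sum_{i\in V}U_i.$$
Here $V$ ranges over runs of grid blocks inside $\{i:\mu_i\in I\}$, including the empty run. There are at most $(1+n_I/N)^2$ such runs. Use (A.3), the bound $\log(1+z)\le4z^{1/4}$, Hölder's inequality and (E.1). They give
$$\mathbb EW\le8\sum_{\text{cells}}w^2N^{3/4}n_I^{1/4}\lesssim n^{1/4}\sum_{\text{dyadic }w\ge w_0}w^{2-3q/4}\lesssim nw_0^2.$$
The last sum is geometric because $q\ge3$. By Lemma A.4, $\mathbb EG(\hat\mu)\lesssim nw_0^2$. Finally,
$$\|\hat\mu-\mu\|^2\lesssim nw_0^2+G(\hat\mu)+\sum_{\text{cells}}w^2N.$$
By (E.1), the last term is $\lesssim w_0^{2-q}\lesssim nw_0^2$. Hence $\mathfrak M_n\lesssim n^{-2/q}$. ∎

### E.5 Proof of Proposition 9

We may take $A$ to be a positive integer. Choose $J$ with $2^J\asymp n^{1/3}$, and use blocks of length $N_j=A^22^{J+j}$. Let $Z_b$ be the assumed estimator applied to the first $A^24^j$ reports of block $b$, or zero if the block is too short. Then run Steps II and III.

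In Section C.1, replace $\nu$ by $K\nu$, where $K=\max\{1,2^8A/\sigma_0\}$. Heaviness is now deterministic. Call a block that is not heavy *unlucky* if some admissible reports for its clean responses give $|Z_b-\bar\mu_b|>\delta_j$. This event depends only on the first $A^24^j$ clean responses of the block.

The event is the projection of a Borel set. It is therefore universally measurable, and such reports can be chosen in a universally measurable way (Bertsekas and Shreve, 1978, Proposition 7.49). Under the constant signal $\bar\mu_b$, the hypothesis thus bounds its probability by $2^{-9}$.

The true signal differs from $\bar\mu_b$ by less than $\delta_j/K$ on the block. The two Gaussian laws of these responses are therefore within total variation distance $A/(2K\sigma_0)\le2^{-9}$. So (★) holds, and (C.4) gives
$$\mathbb E\|\hat\mu-\mu\|^2\lesssim n4^{-J}+KA^22^J=O(n^{1/3}).\qquad∎$$
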